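# Inexact Newton Method beyond the Kantorovich and Smale Constants for Holomorphic Operators on Uniformly Smooth Spaces

Claude

*Autonomous unpublished manuscript*

Under a Lipschitz condition with $L$ average, Newton's method converges when the length $\beta$ of its first step is at most a number $b$. This criterion contains the constants $1/2$ and $3-2\sqrt2$, and neither can be raised for Newton's method. We show that the inexact Newton method can pass $b$ if the operator is holomorphic, the space is complex and uniformly smooth, and the Lipschitz condition holds on a ball slightly larger than the classical one. For small real $\theta\ne0$ and $\beta\le b+c\theta^2$, either Newton's sequence or the sequence whose first step is multiplied by $1+i\theta$ converges to a zero. The constant $c>0$ is independent of the operator and of the dimension, but it is not computed. The exponent $2$ is optimal under the Kantorovich condition. Uniform smoothness can be relaxed to a corner index less than $1/e$, and this bound is sharp.

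## 1. Introduction

Let $X$ and $Y$ be Banach spaces, and let $F:B(x_0,R)\subseteq X\to Y$ be differentiable with $F'(x_0)$ invertible. The inexact Newton method [1] for the equation

$$F(x)=0 \tag{1.1}$$

is the iteration

$$x_{n+1}=x_n+s_n,\qquad F'(x_n)s_n=-F(x_n)+r_n,\qquad n=0,1,2,\ldots. \tag{1.2}$$

It is Newton's method when all residuals $r_n$ vanish. A semilocal theorem deduces convergence from $\beta=\|F'(x_0)^{-1}F(x_0)\|$ and a bound on the variation of $F'$. Wang [2] used the weak Lipschitz condition

$$\|F'(x_0)^{-1}(F'(x')-F'(x))\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|x'-x\|}L(s)\,ds,\qquad \|x-x_0\|+\|x'-x\|<R, \tag{1.3}$$

where $L$ is positive and nondecreasing on $[0,R)$. He proved that Newton's method converges if

$$\beta\le b:=\int_0^{t_*}L(s)s\,ds,\qquad\text{where }\int_0^{t_*}L(s)\,ds=1. \tag{1.4}$$

This contains Kantorovich's criterion $L\beta\le1/2$ and the optimal form $\alpha\le3-2\sqrt2$ of Smale's criterion [3, 4].

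For nonzero residuals, semilocal criteria were given by Guo [5] and by Shen and Li [6]. The residual control

$$\|F'(x_0)^{-1}r_n\|\le\eta\,\|F'(x_0)^{-1}F(x_n)\|^2,\qquad n=0,1,2,\ldots, \tag{1.5}$$

was studied under the $\gamma$-condition in [7], and under (1.3) by Xu, Xiao and Liu [8]. Ferreira and Svaiter [9] allowed a fixed relative tolerance for every $\beta<b$. All these criteria treat the residuals as a loss, and none exceeds (1.4). Refinements such as [10] need additional Lipschitz data.

For real equations this limit is unavoidable, since the two zeros of the majorizing function merge at $\beta=b$ and then disappear. Smale's theory, however, is mainly applied to complex analytic equations, where those zeros only leave the real axis. It is therefore natural to ask whether $b$ is the true threshold for holomorphic operators, and whether the freedom in (1.5) can be used to pass it.

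Suppose that $X$ is complex and uniformly smooth, as are Hilbert spaces and $L^p$, $1<p<\infty$. Suppose also that $F$ is holomorphic and satisfies (1.3) with $R>t_*$. We prove the following, with constants $c>0$ that depend only on $L$, $R$ and the modulus of smoothness.

* If $0<|\theta|\le c$ and $\beta\le b+c\theta^2$, then Newton's sequence, or the one with first step multiplied by $1+i\theta$, converges to a solution. Every step may also carry a residual satisfying (1.5) with $\eta\le c|\theta|$ (Theorem 3.7).
* Hence (1.1) is solvable for $\beta\le b+c$. For $0<\eta\le1$, an explicit sequence obeying (1.5) converges whenever $\beta\le b+c\eta^2$ (Corollary 3.8).
* If $F$ is also real, $\beta\le b+c$, and a real solution lies in $B(x_0,t_*+c)$, then no modification of the first step is needed (Theorem 3.9).

The first two statements concern suitably chosen residuals. They cannot hold for all residuals, because Newton's method itself can fail. The gain $\eta^2$ has the optimal order (Proposition 4.2). The geometric hypothesis actually used is $\chi(X)<1/e$, where $\chi$ measures the corners of the unit sphere. At $\chi(X)=1/e$ even solvability beyond $b$ can fail (Proposition 4.3). The proofs use compactness and give no numerical value of $c$.

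The main step is to show that (1.3) alone forces every nearly extremal problem to behave like a scalar quadratic equation. Point estimates for double zeros and clusters [11, 12], and the theory of Newton's method at singular points [13], take such a structure as a hypothesis. Our derivation adapts the idea behind the Bohnenblust–Karlin theorem that the unit of a Banach algebra is a vertex of its ball [14]. We also use the classical Schröder–Cayley coordinate for Newton's map of a quadratic. Sumi [15] showed that large random complex relaxation improves Newton's method for polynomials in one variable.

Section 2 contains the majorant estimates and the geometric lemma. The convergence theorems are proved in Section 3. Section 4 treats the Kantorovich-type condition and the $\gamma$-condition, together with sharpness.

## 2. Preliminaries

From now on all spaces are complex, $t_*<R<\infty$, and $F$ is holomorphic and satisfies (1.3). After a translation and multiplication by $F'(x_0)^{-1}$, we may assume that

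$$x_0=0,\qquad F(x)=x-a-\Psi(x),\qquad \Psi(0)=0,\quad\Psi'(0)=0,\quad\|a\|=\beta. \tag{2.1}$$

Define

$$g(t)=\int_0^tL(s)(t-s)\,ds,\qquad f(t)=b-t+g(t),$$

so that $f(t_*)=f'(t_*)=0$. If $\|x\|\le s$, $\|x'-x\|\le d$ and $s+d<R$, then (1.3) and the monotonicity of $L$ give

$$\begin{aligned}
\|\Psi'(x')-\Psi'(x)\|&\le g'(s+d)-g'(s),\\
\|\Psi(x')-\Psi(x)\|&\le g(s+d)-g(s),\\
\|\Psi(x')-\Psi(x)-\Psi'(x)(x'-x)\|&\le g(s+d)-g(s)-g'(s)d.
\end{aligned}\tag{2.2}$$

By Cauchy's estimates, each derivative of $\Psi$ is bounded on each smaller ball, uniformly in $F$ and $X$. Also $\|F'(x)^{-1}\|\le 1/(1-g'(\|x\|))$ for $\|x\|<t_*$.

For $-1\le s\le0$, let $t_n(s)$, $n\ge1$, be the Newton iterates of $f$ with $t_1(s)=(1+s)b$. They increase to $t_*$. Put $d_n=t_*-t_n(0)$. The first two lemmas are standard.

**Lemma 2.1.** *Let $\|a\|\le b$. Then $x-\Psi(x)=a$ has a solution $w(a)$ with $\|w(a)\|\le t_*$, and the following hold.*

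*(i) Let $0\le t\le t_*$ and $\lambda=1-f(t)/b$. Then $\|w(\lambda a)\|\le t$ and $\|w(a)-w(\lambda a)\|\le t_*-t$. In particular, $\|w(a)\|<t_*$ if $\|a\|<b$.*

*(ii) For each $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$, $L$ and $R$, such that $\|x\|\le t_*+\delta$ and $\|F(x)\|\le\delta$ imply $\|x-w(a)\|\le\varepsilon$.*

*(iii) For $-1\le s\le 0$, the Newton iterates from $x_1=(1+s)a$ satisfy*

$$\|x_n\|\le t_n(s),\qquad\|F(x_n)\|\le f(t_n(s)),\qquad\|w(a)-x_n\|\le t_*-t_n(s).$$

*Proof.* Starting from zero, put $w_{k+1}=a+\Psi(w_k)$ and $\sigma_{k+1}=b+g(\sigma_k)$. Then $\sigma_k\uparrow t_*$, and (2.2) gives $\|w_{k+1}-w_k\|\le\sigma_{k+1}-\sigma_k$. Let $w(a)=\lim w_k$. Define $w_k'$ and $\sigma_k'$ in the same way from $\lambda a$ and $\lambda b$. Then $\sigma_k'\to t$, and induction gives $\|w_k'\|\le\sigma_k'$ and $\|w_k-w_k'\|\le\sigma_k-\sigma_k'$. This proves (i).

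In (ii), induction gives $\|x-w_k\|\le t_*-\sigma_k+\delta_k$, where $\delta_0=\delta$ and $\delta_{k+1}=\delta+g(t_*+\delta_k)-g(t_*)$. Hence $\|x-w(a)\|\le2(t_*-\sigma_k)+\delta_k$. Take $k$ large and then $\delta$ small.

In (iii), the first two bounds hold for $n=1$. They imply $\|x_{n+1}-x_n\|\le t_{n+1}(s)-t_n(s)$, so they persist by (2.2). The limit of $x_n$ is $w(a)$ by (ii). □

**Lemma 2.2.** *There is $c_1=c_1(L,R)>0$ with the following property. Let $F(x^*)=0$, $\|x^*\|\le(t_*+R)/2$ and $\|F'(x^*)^{-1}\|\le M$, where $M\ge1$. Then every sequence satisfying (1.2) and (1.5) with $\eta\le1$ that enters $B(x^*,c_1/M)$ stays there, has invertible derivatives from then on, and converges quadratically to $x^*$.*

*Proof.* For small $c_1$ we have $\|F'(x)^{-1}\|\le2M$ on this ball. Taylor's formula and (1.5) give $\|x_{n+1}-x^*\|\le CM\|x_n-x^*\|^2$. □

We next introduce the geometric hypothesis. Set

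$$\omega_X(s)=\sup_{\|x\|=1,\ \|v\|\le1}\ \inf_{\lambda\in\mathbb C}\ \max_{|\zeta|=1}\|x+s\zeta(v-\lambda x)\|-1,\qquad \chi(X)=\lim_{s\downarrow0}\frac{\omega_X(s)}s. \tag{2.3}$$

The quotient is nondecreasing in $s$ by convexity. We call $\chi(X)$ the *corner index* of $X$.

Take $\lambda=\ell(v)$, where $\ell$ is a norming functional of $x$. Both vectors $x\pm s\zeta(v-\lambda x)$ then have norm at least one. It follows that $\omega_X(s)\le2\rho_X(2s)$, where $\rho_X$ is the modulus of smoothness. Thus $\chi(X)=0$ if $X$ is uniformly smooth.

**Lemma 2.3.** *Suppose that $\chi(X)<1/e$, $\|a\|\le b$, $F(y)=0$ and $\|y\|=t_*$. Then $\dim\ker F'(y)\le1$.*

*Proof.* Write $x\preceq v$ if $\|x\|+\|v-x\|=\|v\|$. This implies $tx\preceq v$ for $0\le t\le1$. Let $\mathcal C(v)$ be the closure of $\{tx:t\ge0,\ x\preceq v\}$. The symmetric bilinear map $B=\Psi''(0)/L(0+)$ has norm at most one.

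Let $v\in\ker F'(y)$, $x\preceq y$ and $h\preceq v$. Then

$$\begin{aligned}
y&=\Psi(x)+[\Psi(y)-\Psi(x)]+a,\\
v&=\Psi'(x)h+[\Psi'(y)-\Psi'(x)]h+\Psi'(y)(v-h).
\end{aligned}$$

By (2.2), the terms in the first line have norms at most $g(\|x\|)$, $g(t_*)-g(\|x\|)$ and $b$. These bounds add up to $\|y\|$. In the second line the bounds are $g'(\|x\|)\|h\|$, $(1-g'(\|x\|))\|h\|$ and $\|v-h\|$, and they add up to $\|v\|$. All six bounds are therefore attained. Moreover, $\Psi(x)\preceq y$ and $\Psi'(x)h\preceq v$.

Replace $x$ by $tx$, divide by $t^2$ and $t$ respectively, and let $t\downarrow0$. By homogeneity and continuity, all $x\in\mathcal C(y)$ and $h\in\mathcal C(v)$ satisfy

$$B(x,x)\in\mathcal C(y),\quad\|B(x,x)\|=\|x\|^2,\qquad B(x,h)\in\mathcal C(v),\quad\|B(x,h)\|=\|x\|\|h\|. \tag{2.4}$$

Let $Q^n$ be the $n$th iterate of $Q(x)=B(x,x)$. Put $y_0=y/t_*$, $y_n=Q^n(y_0)$ and

$$T_n=2^{-n}(Q^n)'(y_0)=B(y_{n-1},\cdot)\cdots B(y_0,\cdot).$$

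Then $T_ny_0=y_n$, and (2.4) shows that $T_n$ is isometric on $\ker F'(y)$.

Choose $\chi(X)<\chi_1<1/e$. Take $n$ so large that $s=2^{-n}/\chi_1$ satisfies $\omega_X(s)<2^{-n}$. For each unit vector $v$ there is $\lambda$ such that

$$\|Q^n(y_0+s\zeta(v-\lambda y_0))\|\le(1+2^{-n})^{2^n}<e,\qquad|\zeta|=1.$$

Cauchy's estimate at $\zeta=0$ gives

$$\|T_nv-\lambda y_n\|\le e\chi_1<1. \tag{2.5}$$

The Krein–Krasnosel'skii–Milman lemma [16, Chapter IV, Lemma 2.3] states that if $V,W$ are subspaces with $\dim W<\dim V<\infty$, then some unit vector of $V$ has distance one from $W$. If $\ker F'(y)$ contained a plane, its image $V$ under $T_n$ and $W=\mathbb Cy_n$ would contradict (2.5). □

## 3. Semilocal Convergence Analysis

Fix $L$, $R$, $\bar s>0$ and $\bar\chi<1/e$, and consider spaces with

$$\omega_X(\bar s)\le\bar\chi\,\bar s. \tag{3.1}$$

Every space with $\chi(X)<1/e$ satisfies such a condition.

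For real $\theta$, a *$\theta$-sequence* is defined by (1.2) and (1.5), except that its first equation is

$$F'(x_0)s_0=-(1+i\theta)F(x_0)+r_0. \tag{3.2}$$

Given $F$ and $\eta$, call $\theta$ *good* if, for every choice of the residuals, the iterates stay in $B(x_0,R)$, every $F'(x_n)$ is invertible, and $x_n$ converges to a solution of (1.1).

The theorems will be proved by contradiction. We therefore study a sequence of problems $F_j$ of the form (2.1), on spaces $X_j$ satisfying (3.1), with $\limsup\beta_j\le b$. The index $j$ is suppressed. All constants are independent of $j$, the symbol $o(\cdot)$ refers to $j\to\infty$, and assertions are meant for large $j$.

Let $a^\circ=a$ if $\beta\le b$, and $a^\circ=ba/\beta$ otherwise. Put

$$F^\circ(x)=x-a^\circ-\Psi(x),\qquad y=w(a^\circ),$$

and let $x_n^\circ$ be the Newton iterates of $F^\circ$ from zero. Passing from $F^\circ$ to $F$ amounts to changing each residual by $o(1)$.

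For fixed $k$, the points $x_0^\circ,\ldots,x_k^\circ$ have norms at most $t_k(0)<t_*$. Hence, for residuals in a ball whose radius depends only on $k$, the first $k$ iterates of (1.2) lie in $B(0,t_*)$. They are holomorphic and uniformly Lipschitz functions of the residuals. In particular, for $\theta,\eta=o(1)$, every $\theta$-sequence satisfies

$$x_k=x_k^\circ+o(1)\qquad(k\text{ fixed}). \tag{3.3}$$

After passing to a subsequence, we are either in the *regular case* $\limsup\|y\|<t_*$ or in the *critical case* $\|y\|\to t_*$. Lemmas 3.1–3.5 concern the critical case. We write $u\otimes\ell$ for the map $h\mapsto\ell(h)u$.

**Lemma 3.1.** *The restriction of $g$ to $[0,t_*]$ extends holomorphically to $|z|<R$. Moreover, there are $u\in X$ and $\ell\in X^*$ of norm at most one such that*

$$\ell(y)\to t_*,\quad\ell(a)\to b,\quad\ell(u)\to1,\quad\|F'(y)u\|\to0,\quad\|\ell F'(y)\|\to0, \tag{3.4}$$

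*and $M=F'(y)+u\otimes\ell$ has a uniformly bounded inverse.*

*Proof.* Call $\ell$ *almost norming* if $\|\ell\|\le1$ and $\ell(y)\to t_*$. Suppose that $y$ is a sum of vectors whose norms are bounded by fixed numbers with sum $t_*$. Then the value of an almost norming functional on each summand tends to the corresponding number. Apply this to

$$y=a^\circ+\Psi(ty/t_*)+[\Psi(y)-\Psi(ty/t_*)],\qquad0\le t\le t_*.$$

We obtain $\ell(a)\to b$ and $\ell\Psi(ty/t_*)\to g(t)$. By Vitali's theorem, $\ell\Psi(zy/t_*)$ converges locally uniformly in $|z|<R$, which gives the extension.

Put $P=\Psi'(y)$, so that $\|P\|\le1$. Differentiation at $z=t_*$ yields $\ell(Py)\to t_*$. Hence $\ell P$ is almost norming too.

Let $\ell^0$ be a norming functional of $y$. Choose $k=k_j\to\infty$ so slowly that $\ell^0(P^ny)\to t_*$ uniformly for $n\le2k$. Then (3.4) holds for

$$u=\frac1{kt_*}\sum_{n<k}P^ny,\qquad\ell=\frac1k\sum_{n<k}\ell^0P^n.$$

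We claim that the operators $M+sI$, $0\le s\le4$, are uniformly bounded below. Otherwise, along a subsequence, $(M+sI)v=o(1)$ for some $s=s_j$ and unit vectors $v=v_j$. Applying $\ell$ gives $\ell(v)=o(1)$. Thus $(1+s)v-Pv=o(1)$, which forces $s=o(1)$ and $F'(y)v=o(1)$.

Form the ultraproduct $E$ of the spaces $X_j$ along a free ultrafilter on this subsequence (see [17]). It satisfies (3.1), because nearly optimal numbers $\lambda$ in (2.3) are bounded. By the uniform derivative bounds, the maps $F_j^\circ$ induce a holomorphic map on $B_E(0,R)$ satisfying (1.3) and (2.1), with $\beta\le b$. It has the zero $(y_j)$ of norm $t_*$. The kernel of its derivative there contains $(u_j)$ and $(v_j)$. These vectors are independent, since $\ell(u)\to1$, $\ell(v)\to0$ and $\|v\|=1$. This contradicts Lemma 2.3 and proves the claim.

Since $\|M\|\le3$, the operator $M+4I$ is invertible. The method of continuity completes the proof. □

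Let $\hat f$ be the holomorphic extension of $f|_{[0,t_*]}$. We have $\hat f''\ge L(0)>0$ on $[0,t_*]$. Put $\Lambda=\hat f''(t_*)$. The derivative $ff''/f'^2$ of the scalar Newton map is positive on $[0,t_*)$ and equals $1/2+O(t_*-t)$. Thus consecutive terms of each of the positive sequences $2^nd_n$ and $t_n'(0)/d_n$ have ratio $1+O(d_n)$. Since $\sum d_n<\infty$, there are constants $A,\kappa\in(0,\infty)$ with

$$\lim_{n\to\infty}2^nd_n=A,\qquad\lim_{n\to\infty}\frac{t_n'(0)}{d_n}=\kappa. \tag{3.5}$$

**Lemma 3.2.** *There are $m=y+o(1)$, $\tilde u=u+o(1)$ with $\ell(\tilde u)=1$, and a complex number $\mu=o(1)$ such that*

$$F(m-z\tilde u)=(z^2-\mu^2)H(z),\qquad\ell H(0)\to-\Lambda/2, \tag{3.6}$$

*where $H$ is holomorphic and uniformly bounded on a fixed disc. The points $x_\pm=m\mp\mu\tilde u$ are the only zeros of $F$ in a fixed ball about $y$. If $\mu\ne0$ and $\operatorname{Re}\mu=o(|\mu|)$, then*

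$$\beta-b\ge(\Lambda/2+o(1))|\mu|^2. \tag{3.7}$$

*Proof.* Consider the following system for $(x,\lambda)$:

$$F(x)=\lambda a,\qquad\ell(y-x)=\zeta. \tag{3.8}$$

For $\zeta=0$ it has a solution with $x=y$ and $\lambda=o(1)$. By (3.4), $\ell M^{-1}=\ell+o(1)$, so $\ell M^{-1}a\to b\ne0$. The linearization of (3.8) therefore has a uniformly bounded inverse. By the implicit function theorem, for $\zeta$ in a fixed disc there is a unique solution $(\xi(\zeta),\phi(\zeta))$ in a fixed neighborhood of $(y,0)$. It is holomorphic in $\zeta$.

For $t<t_*$ near $t_*$, let $x=w((1-f(t)/b)a^\circ)$. Lemma 2.1(i) gives $\ell(y-x)\to t_*-t$, and $F(x)$ is the multiple $(-f(t)/b+o(1))a$ of $a$. By uniqueness and Vitali's theorem,

$$\phi(\zeta)\to-\frac{\hat f(t_*-\zeta)}b=-\frac{\Lambda}{2b}\zeta^2+O(\zeta^3) \tag{3.9}$$

locally uniformly. By Hurwitz's theorem, $\phi$ has exactly two zeros $\zeta_\pm=o(1)$, counted with multiplicity, in a smaller fixed disc.

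Differentiating (3.8) at $\zeta=0$ gives $M\xi'(0)=-u+o(1)$, and hence $\xi'(0)=-u+o(1)$. Differentiating again and applying $\ell$ gives $\ell F''(y)(u,u)\to-\Lambda$. Put

$$x_\pm=\xi(\zeta_\pm),\qquad m=\frac{x_++x_-}2,\qquad\mu=\frac{\zeta_+-\zeta_-}2,\qquad\tilde u=-\frac{x_+-x_-}{2\mu},$$

with $\tilde u=-\xi'(\zeta_+)$ if $\mu=0$. Then $F(m-z\tilde u)$ vanishes at $z=\pm\mu$, to second order if $\mu=0$. The maximum principle bounds $H$, and two differentiations give the limit in (3.6).

By (3.9), $\phi'$ has a zero $\zeta_c=o(1)$. Write $\phi(\zeta)=(\zeta-\zeta_+)(\zeta-\zeta_-)q(\zeta)$. Then $q(\zeta_c)\to-\Lambda/(2b)$ and $q'(\zeta_c)=O(1)$. The equation $\phi'(\zeta_c)=0$ gives $\zeta_c=(\zeta_++\zeta_-)/2+O(|\mu|^2)$, so

$$\phi_c:=\phi(\zeta_c)=\Big(\frac\Lambda{2b}+o(1)\Big)\mu^2.$$

Suppose that $|1+\phi_c|\beta<b$. Then $x=w((1+\phi_c)a)$ has norm less than $t_*$, so $F'(x)$ is invertible. Lemma 2.1(ii), applied to $F^\circ$, gives $x=y+o(1)$. Hence $x=\xi(\zeta)$ with $\zeta=o(1)$ and $\phi(\zeta)=\phi_c$.

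The function $\phi-\phi_c$ has only two zeros near the origin, and both are at $\zeta_c$. Thus $\zeta=\zeta_c$ and $F'(x)\xi'(\zeta_c)=0$, although $\ell\xi'=-1$. This contradiction shows that $\beta\ge b/|1+\phi_c|$. If $\operatorname{Re}\mu=o(|\mu|)$, then $\mu^2=-(1+o(1))|\mu|^2$, and (3.7) follows. □

From now on we write $u$ for $\tilde u$. This preserves (3.4) and the bound on $M^{-1}$. We use the coordinates

$$x=m-zu+v,\qquad z=\ell(m-x),\qquad\ell(v)=0,\qquad\rho=|z|+|\mu|.$$

Lemma 2.1(iii) and Taylor's formula give $\|F'(y)(x_k^\circ-y)\|\le Cd_k^2$. Since $Mv=F'(y)v$, the coordinates of $x_k^\circ$ satisfy, for each fixed $k$,

$$z=d_k+o(1),\qquad\|v\|\le K_0d_k^2, \tag{3.10}$$

where $K_0$ is independent of $k$.

**Lemma 3.3.** *There are constants $K\ge2K_0$ and $\rho_0>0$ with the following property. Let $\rho\le\rho_0$, $\|v\|\le K\rho^2$ and $\|r\|\le\rho^3$. Then $x\in B(0,R)$, $\|F(x)\|\le C\rho^2$ and $\|F(x)\|^2\le\rho^3$. Moreover, there are $\varepsilon_1=O(\rho^3)$ and $\varepsilon_2=O(\rho^2)$ such that, if $2z+\varepsilon_2\ne0$, then $\|F'(x)^{-1}\|\le C/|2z+\varepsilon_2|$ and the next iterate, with residual $r$, has coordinates*

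$$z'=z-\frac{z^2-\mu^2+\varepsilon_1}{2z+\varepsilon_2},\qquad\|v'\|\le K\rho'^2. \tag{3.11}$$

*If $|z|>2|\mu|$, the denominator is nonzero and*

$$z'=\frac z2+\frac{\mu^2}{2z}+O(\rho^2). \tag{3.12}$$

*Proof.* We choose $\rho_0$ after $K$, with $K\rho_0\le1$. By (3.6) and Taylor's formula,

$$F(x)-F'(x)v=(z^2-\mu^2)H(z)+O(\|v\|^2),\qquad F'(x)u=-2zH(z)+O(\rho^2+\|v\|). \tag{3.13}$$

This gives the bounds on $F(x)$ when $\rho_0$ is small.

The operator $M_x=F'(x)+u\otimes\ell$ has a uniformly bounded inverse, and $\psi=\ell M_x^{-1}$ equals $\ell+o(1)+O(\rho)$. Hence $h=\psi H(z)$ is bounded away from zero. We have $\psi F'(x)=D\ell$, where

$$D=1-\psi(u)=\psi F'(x)u=-h(2z+\varepsilon_2).$$

If $D\ne0$, then $F'(x)^{-1}=M_x^{-1}+D^{-1}(M_x^{-1}u)\otimes\psi$. The Newton equation reads

$$F'(x)v'-(z'-z)F'(x)u=r-[F(x)-F'(x)v]. \tag{3.14}$$

Applying $\psi$ gives the formula for $z'$, and (3.12) follows.

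Since $F'(x)v'=M_xv'$ and $\|v\|\le\rho$, equations (3.13) and (3.14) give

$$\|v'\|\le C_0(\rho^2+\rho|z'-z|),$$

with $C_0$ independent of $K$. We also have $\rho\le3\rho'$. This is clear for $|z|\le2|\mu|$, and otherwise it follows from (3.12) for small $\rho_0$. Therefore $\|v'\|\le21C_0\rho'^2$. Take $K=\max\{2K_0,21C_0\}$. □

The next lemma shows that an iterate is captured by a zero unless it is very close to the bisector of $\pm\mu$. For $\mu\ne0$, define

$$\Gamma(z)=\left|\log\left|\frac{z-\mu}{z+\mu}\right|\right|,\qquad\text{so that}\qquad\tanh\Gamma(z)=\frac{2|\operatorname{Re}(z\bar\mu)|}{|z|^2+|\mu|^2}. \tag{3.15}$$

**Lemma 3.4.** *There is a constant $K_1$ with the following property. Let $\mu\ne0$, $\|v\|\le K\rho^2$ and $\Gamma(z)\ge K_1|\mu|$. Then every continuation of (1.2) from $x$, under (1.5) with $\eta\le1$, stays in $B(0,R)$, has invertible derivatives, and converges to $x_+$ or $x_-$.*

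*Proof.* Since $\mu=o(1)$, we have $\tanh\Gamma(z)\ge K_1|\mu|/2$. By (3.15), $|z|\ge K_1\rho^2/8$. For large $K_1$ this gives $\rho\le8/K_1\le\rho_0$ and $2z+\varepsilon_2\ne0$. Thus (3.11) applies.

Lemma 3.3 also gives $\|F'(x_\pm)^{-1}\|\le C/|\mu|$. If $|z\mp\mu|\le\sigma\rho$ with $\sigma\le1/2$, then $\rho\le4|\mu|$ and

$$\|x-x_\pm\|\le(C\sigma+o(1))|\mu|.$$

Fix $\sigma$, independently of $K_1$, so small that Lemma 2.2 applies in this situation.

Otherwise $\sigma\rho\le|z\pm\mu|\le\rho$, and so $\Gamma(z)\le\log(1/\sigma)$. From (3.11),

$$z'\mp\mu=\frac{(z\mp\mu)^2}{2z+\varepsilon_2}(1+\delta_\pm),\qquad\delta_\pm=\frac{\varepsilon_2}{z\mp\mu}-\frac{\varepsilon_1}{(z\mp\mu)^2}.$$

Here $\delta_\pm=O(\rho)$ and $\delta_+-\delta_-=O(|\mu|)$. For large $K_1$ it follows that

$$\Gamma(z')\ge2\Gamma(z)-C|\mu|\ge\tfrac32\Gamma(z).$$

The hypotheses therefore persist and $\Gamma$ grows geometrically. After finitely many steps the first situation occurs. □

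Let $\mathcal P$ be the Banach space of sequences $p=(p_n)_{n\ge0}$ in $X$ with norm $\sup_n8^n\|p_n\|$. Let $x_n(p)$ be the iterates of (1.2) with $r_n=p_n$, and put $\mathbf a=(a,0,0,\ldots)$.

**Lemma 3.5.** *There are constants $k_0$ and $\delta>0$ with the following property. For $\|p\|<\delta$ and $2^n|\mu|\le\delta$, the point $x_n(p)\in B(0,R)$ is defined and holomorphic in $p$, the derivative there is invertible, and $\|F(x_n(p))\|\le C4^{-n}$. If also $n\ge k_0$, then*

$$\|v_n\|\le K\rho_n^2,\qquad|2^nz_n-A|\le A/2, \tag{3.16}$$

$$|2^{n+1}z_{n+1}-2^nz_n|\le C(2^{-n}+4^n|\mu|^2). \tag{3.17}$$

*Proof.* Take $k_0$ large and then $\delta$ small. The discussion preceding (3.3) covers $n\le k_0$. By (3.5) and (3.10), the bounds (3.16) hold at $n=k_0$, with $A/4$ in place of $A/2$.

Suppose that (3.16) holds up to some $n$ with $2^n|\mu|\le\delta$. Then $|z_n|>2|\mu|$, $\rho_n\le2A2^{-n}\le\rho_0$ and $\|p_n\|\le\rho_n^3$. Lemma 3.3 gives invertibility, the bounds on $F(x_n)$ and $v_{n+1}$, and (3.17). The constant in (3.17) does not depend on $k_0$ or $\delta$. These increments have sum at most $C(2^{-k_0}+\delta^2)\le A/4$, which closes the induction. □

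Suppose that $\theta,\eta=o(1)$ and $2^N|\mu|\le\delta$. By induction, the residuals of a $\theta$-sequence satisfy $\|r_n\|\le C\eta16^{-n}$ for $n\le N$. Up to step $N$, the sequence is therefore $x_n(p)$ for some $p$ with

$$\|p-i\theta\mathbf a\|\le C\eta. \tag{3.18}$$

**Lemma 3.6.** *Let $\theta,\eta=o(1)$. Then $\theta$ is good in the regular case. It is also good in the critical case if $\mu=0$, or if $|\operatorname{Re}\mu|\ge c_0|\mu|>0$ for a constant $c_0>0$.*

*Proof.* In the regular case, $F'(y)^{-1}$ is uniformly bounded and $F(y)=o(1)$. So $F$ has a zero $x^*=y+o(1)$ at which the inverse is uniformly bounded. By (3.3), $\|x_k-x^*\|\le d_k+o(1)$. Lemma 2.2 applies for a large fixed $k$.

If $\mu=0$, then (3.16) holds for all $n\ge k_0$, and $x_n\to m=x_+$.

In the last case, $z_k=d_k+o(1)$ for fixed $k$. By (3.15), $\Gamma(z_k)\ge(2c_0/d_k+o(1))|\mu|$. In view of (3.16), Lemma 3.4 applies when $k$ is large. □

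We can now prove the main theorem.

**Theorem 3.7.** *Let $X$ be a complex Banach space satisfying (3.1), and let $R>t_*$. There is $c=c(L,R,\bar s,\bar\chi)>0$ with the following property. Suppose that $F$ is holomorphic on $B(x_0,R)$ and satisfies (1.3), that $\theta,\theta'\in[-c,c]$ are distinct, and that*

$$\beta\le b+c(\theta-\theta')^2,\qquad0\le\eta\le c|\theta-\theta'|. \tag{3.19}$$

*Then at least one of $\theta$ and $\theta'$ is good.*

*Proof.* Otherwise there is a counterexample for each $c=1/j$. With $\tau=|\theta-\theta'|$, these counterexamples satisfy

$$\theta,\theta'=o(1),\qquad\beta\le b+o(\tau^2),\qquad\eta=o(\tau).$$

By Lemma 3.6, after passing to a subsequence, we are in the critical case with $\mu\ne0$ and $\operatorname{Re}\mu=o(|\mu|)$. Then (3.7) gives $|\mu|=o(\tau)$. Choose $N=N_j$ such that

$$2^N|\mu|\to0,\qquad2^N\tau\to\infty. \tag{3.20}$$

For $k_0\le n\le N$, let $G_n(p)=\log(2^nz_n(p))$, using the principal branch. By Lemma 3.5, these functions are holomorphic and uniformly bounded on $\|p\|<\delta$. For each fixed $k\ge k_0$, summing (3.17) gives

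$$\sup_{\|p\|<\delta}|G_N(p)-G_k(p)|\le C2^{-k}+o(1). \tag{3.21}$$

For small real $s\le0$, Lemma 2.1(iii) and the almost norming property of $\ell$ give $z_k(s\mathbf a)\to t_*-t_k(s)$. Vitali's theorem yields $G_k'(0)\mathbf a\to-t_k'(0)/d_k$. Apply Cauchy's estimate to (3.21), let $k\to\infty$, and use (3.5). This gives

$$G_N'(0)\mathbf a\to-\kappa.$$

Take a failing $\theta$-sequence and a failing $\theta'$-sequence. Represent them up to step $N$ by $p$ and $p'$ as in (3.18). Then $p,p'=o(1)$ and $p-p'=i(\theta-\theta')\mathbf a+o(\tau)$. Since $G_N'$ is uniformly bounded and Lipschitz near zero,

$$G_N(p)-G_N(p')=-i\kappa(\theta-\theta')+o(\tau).$$

The arguments of $z_N(p)$ and $z_N(p')$ thus differ by $(\kappa+o(1))\tau$. For at least one of these two points,

$$|\cos(\arg z_N-\arg\mu)|\ge\kappa\tau/3.$$

By (3.15), (3.16) and (3.20), this point satisfies

$$\Gamma(z_N)\ge C^{-1}2^N\tau|\mu|\ge K_1|\mu|.$$

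By Lemma 3.4 the corresponding sequence does not fail, which is a contradiction. □

The convergence is quadratic whenever $F'$ is invertible at the limit.

**Corollary 3.8.** *Under the assumptions of Theorem 3.7 on $X$, $R$ and $F$, there is $c'=c'(L,R,\bar s,\bar\chi)>0$ with the following property. If $0<\eta\le1$ and*

$$\beta\le b+c'\eta^2,$$

*then some sequence satisfying (1.2) and (1.5), with $r_n=0$ for $n\ge1$, stays in $B(x_0,R)$ and converges to a solution of (1.1). In particular, (1.1) is solvable if $\beta\le b+c'$.*

*Proof.* For $\beta\le b$, use Newton's method. Otherwise put $\theta=\min\{c,b\}\eta$, $\theta'=0$ and $c'=c\min\{c,b\}^2$. Apply Theorem 3.7 with zero residuals. The $\theta$-sequence is (1.2) with $r_0=-i\theta F(x_0)$, and it satisfies (1.5) because $\theta\beta\le\eta\beta^2$. □

Suppose finally that $X$ has an isometric conjugate-linear involution $J$. Call a vector *real* if $J$ fixes it, and call $F$ *real* if its normalized form (2.1) commutes with $J$. Polynomial systems on $\mathbb C^n$ with real coefficients and real $x_0$ are examples.

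**Theorem 3.9.** *Under the assumptions of Theorem 3.7 on $X$, $R$ and $F$, there is $c''=c''(L,R,\bar s,\bar\chi)>0$ with the following property. Suppose that $F$ is real, $\beta\le b+c''$, and $F$ has a real zero in $B(x_0,t_*+c'')$. Then every sequence satisfying (1.2) and (1.5) with $\eta\le c''$ is well defined and converges to a solution of (1.1).*

*Proof.* Take counterexamples with $c''=1/j$. By Lemma 3.6, we may assume that we are in the critical case with $\mu\ne0$.

The point $y$ and the vector constructed in Lemma 3.1 are real, so $Ju=u+o(1)$. By Lemma 2.1(ii), the given real zero is $y+o(1)$, and hence it is $x_+$ or $x_-$. Since $J$ permutes these two zeros, both are real. Therefore

$$\mu u=J(\mu u)=\bar\mu u+o(|\mu|).$$

Applying $\ell$ gives $\operatorname{Im}\mu=o(|\mu|)$. By Lemma 3.6, $\theta=0$ is good, which is a contradiction. □

## 4. Application

We now specialize the results to the two classical conditions and examine their sharpness.

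### 4.1. Kantorovich-Type Condition

Let $L$ be constant. Then $t_*=1/L$ and $b=1/(2L)$. Rescaling Theorem 3.7 gives the following.

**Corollary 4.1.** *Let $X$ be complex with $\chi(X)<1/e$, and let $\varrho>1$. There is $c=c(X,\varrho)>0$ with the following property. Let $F$ be holomorphic on $B(x_0,\varrho/L)$, with $F'(x_0)^{-1}F'$ Lipschitz there with constant $L$. If*

$$0<|\theta|\le c,\qquad L\beta\le\tfrac12+c\theta^2,\qquad\eta\le cL|\theta|,$$

*then $0$ or $\theta$ is good.*

Take $L=1$ and $F_\beta(x)=x-\beta-x^2/2$ on $\mathbb C$. For every $\beta>1/2$ Newton's method from zero fails, because its iterates are real and the zeros are not. The same functions show that no choice of residuals gains more than the order $\eta^2$.

**Proposition 4.2.** *Let $1<R<\infty$ and $0<\eta\le1/(1000R)$. There is $\beta\le\frac12+\frac12(3000R\eta)^2$ such that no infinite sequence satisfying (1.2) and (1.5) for $F_\beta$, with $x_0=0$, stays in $|x|<R$.*

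*Proof.* Let $N\ge1$ be the largest integer for which $\nu=\tan(\pi2^{-N-1})\ge1000R\eta$. Then $\nu<3000R\eta$. Put $\beta=(1+\nu^2)/2$ and $w_n=1-x_n$. We have

$$F_\beta(x_n)=-\frac{w_n^2+\nu^2}2,\qquad w_{n+1}=\frac{w_n}2-\frac{\nu^2}{2w_n}-\frac{r_n}{w_n}.$$

The exact iterates are $q_n=\nu\cot(\pi2^{n-N-1})$. They satisfy $q_N=0$ and

$$\frac\pi42^{-n}\le2^{N-1-n}\nu\le q_n\le2^{-n},\qquad n<N.$$

Let $E_n=2^n|w_n-q_n|$. If $n<N$ and $E_n\le\pi/8$, then $|w_n-q_n|\le q_n/2$ and $|F_\beta(x_n)|\le2q_n^2$. Hence

$$E_{n+1}\le(1+2\cdot4^{n+1-N})E_n+16\eta4^{-n}.$$

Induction gives $E_n\le\frac{64}3e^{8/3}\eta<320\eta<\pi/8$ for $n\le N$. Thus $|w_N|\le204\eta\nu\le\nu/4$, and

$$|w_Ns_N|=|F_\beta(x_N)-r_N|\ge0.45\nu^2\ge450R\eta\nu.$$

This is impossible if $|s_N|\le2R$. □

The bound $1/e$ is also sharp. For the analogous fact about the Bohnenblust–Karlin inequality, see [18].

**Proposition 4.3.** *There is a two-dimensional complex space $X$ with $\chi(X)=1/e$ on which holomorphic quadratic maps with $L=1$ and $\beta$ arbitrarily close to $1/2$ have no zero.*

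*Proof.* Let $X=\{z+w\iota:z,w\in\mathbb C\}$ be the algebra with $\iota^2=0$. Put $h(s)=e^{s/e}$ for $0\le s\le e$, and $h(s)=s$ for $s\ge e$. Define

$$\|z+w\iota\|=|z|\,h(|w|/|z|)\quad(z\ne0),\qquad\|w\iota\|=|w|.$$

The function $h$ is increasing, convex and $C^1$, and $h-sh'\ge0$. So this is a norm, and it dominates $|w|$. It is submultiplicative because $\log h$ is concave and vanishes at zero.

Divide the expression under the supremum in (2.3) by $s$, and let $s\downarrow0$. At unit vectors with $w\ne0$ the norm is differentiable, so the limit is zero. At unit vectors with $w=0$, choose $\lambda$ to cancel the first coordinate of $v$. The limit is then at most $h'(0)=1/e$. The quotients are upper semicontinuous on a compact set and decrease as $s\downarrow0$. Dini's argument gives $\chi(X)\le1/e$.

For $\varepsilon>0$, let $F(x)=x-\frac12-\varepsilon\iota-\frac12x^2$. Then $L=1$, $\beta\to1/2$ as $\varepsilon\to0$, and

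$$F(z+w\iota)=-\tfrac12(1-z)^2+\big((1-z)w-\varepsilon\big)\iota\ne0.$$

Corollary 4.1 now excludes $\chi(X)<1/e$. □

### 4.2. γ-Condition

Let $\gamma>0$, and let $F$ be holomorphic on $B(x_0,1/\gamma)$ with

$$\|F'(x_0)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}. \tag{4.1}$$

This holds under Smale's hypothesis $\|F'(x_0)^{-1}F^{(k)}(x_0)\|\le k!\,\gamma^{k-1}$, $k\ge2$. Condition (1.3) follows with $L(s)=2\gamma/(1-\gamma s)^3$, for which

$$t_*=\frac{1-1/\sqrt2}\gamma<R=\frac1\gamma,\qquad b=\frac{3-2\sqrt2}\gamma.$$

Thus $R>t_*$ is automatic, and no information beyond Smale's data is needed.

**Corollary 4.4.** *Let $X$ be complex with $\chi(X)<1/e$. There is $c=c(X)>0$ with the following property. Let $F$ be holomorphic and satisfy (4.1), and put $\alpha=\beta\gamma$. If*

$$0<|\theta|\le c,\qquad\alpha\le3-2\sqrt2+c\theta^2,\qquad\eta\le c\gamma|\theta|,$$

*then $0$ or $\theta$ is good. One constant $c$ serves for all complex Hilbert spaces. In particular, there is an absolute constant $\alpha_1>3-2\sqrt2$ such that $\alpha\le\alpha_1$ guarantees a zero in $B(x_0,1/\gamma)$ for holomorphic systems satisfying (4.1) on Euclidean $\mathbb C^n$, for every $n$.*

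*Proof.* Rescale to $\gamma=1$ and apply Theorem 3.7. All Hilbert spaces satisfy $\omega_X(s)\le s^2/2$, so they satisfy (3.1) with the same constants. □

Neither the alternative $\theta$ nor the geometric hypothesis can be omitted. For $\gamma=1$ we have $f(z)=2(z-t_*)^2/(1-z)$. When $\beta>b$, the function $z-\beta-z^2/(1-z)$ has no zero in $(-1,1)$, so $0$ is not good for it. On the algebra of Proposition 4.3, the map $F(x)=x-b-\varepsilon\iota-x^2(1-x)^{-1}$ satisfies Smale's hypothesis with $\gamma=1$. It is given by

$$F(z+w\iota)=-f(z)-\big(f'(z)w+\varepsilon\big)\iota.$$

It has no zero for $\varepsilon>0$, although $\alpha\to3-2\sqrt2$ as $\varepsilon\to0$.
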